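# Mean-field ensemble Kalman filtering for reaction–diffusion models on unbounded domains at nearly Monte Carlo cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers a scalar stochastic reaction–diffusion equation on $\mathbb R^d$ with additive noise, continuous solutions and a reaction term of bounded derivative. It is observed at a separated, possibly infinite, set of points. Local Lipschitz statistics of the mean-field ensemble Kalman filter are computed with root-mean-square error $\varepsilon$ at cost $O(\varepsilon^{-2-\delta})$, for every $\delta>0$. On a finite time horizon this holds in every dimension. Suppose in addition that $d\le3$, the noise is rough, the reaction term has a Lipschitz derivative, the sensors form a sufficiently fine lattice, and the data satisfy a moment condition. Then the mean-field filter is exponentially stable and the cost bound is uniform in time. The nonlinearity need not be small. No exponent below 2 is valid for all such statistics.

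## 1. Introduction

A filter estimates the state of a system from noisy observations that arrive in sequence. When the state is a spatial field, a standard choice is the ensemble Kalman filter (EnKF) [4]. As the ensemble grows, it converges to the mean-field EnKF (MFEnKF) [23]. This limit is the Bayesian filter for linear Gaussian models and is in general biased otherwise. The question here is how much work is needed to compute the limit to accuracy $\varepsilon$.

Chernov, Hoel, Law, Nobile and Tempone [6], extending [18], addressed this question with multilevel Monte Carlo (MLMC) [13, 16]. Their multilevel EnKF (MLEnKF) has error $O(|\log\varepsilon|^n\varepsilon)$ after $n$ steps. Up to logarithms, its cost is the larger of $\varepsilon^{-2}$ and the cost of one forecast on the finest mesh. For a stochastic heat equation with solutions of regularity $s$, the latter is at least of order $\varepsilon^{-d/s}$. The analysis requires a trace-class covariance and few observations, and the authors suggest that ergodicity of the MFEnKF might give bounds uniform in time. The fine forecast and the factor $|\log\varepsilon|^n$ persist in [3, 7]. For the forward problem, multi-index sampling reduces the cost, but its exponent still exceeds 2 at low regularity [15].

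The present work shows that these limitations can be removed for reaction–diffusion models. The domain is $\mathbb R^d$, so the covariance is not trace-class, and there may be infinitely many observations at each step. Under the assumptions summarized in the abstract, two results are proved.

* On a finite horizon, a local statistic of the MFEnKF costs $O(\varepsilon^{-2-\delta})$ for every $d$ and every $s>0$. When $d/s>2$, this is less than the cost of writing down one fine-mesh field on a unit cube.
* For rough noise, $d\le3$ and a fine lattice of sensors, the nonlinear MFEnKF is exponentially stable, without inflation or localization. The cost bound then holds uniformly in time.

Stability and time-uniform approximation of ensemble Kalman filters have been established for linear models in [5, 9, 10, 19]. For nonlinear models, [11, 22] bound the distance to the signal, which does not control the numerical error relative to the MFEnKF. No earlier result of either form above is known to the author.

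Several ideas are borrowed. Pointwise forecasts use multilevel Picard iteration [20], which was applied to McKean–Vlasov equations in [21]. Combining a coarse table with a sampled remainder is a classical device; see [17]. Stabilization by dense observations is familiar from nudging [1]. The analysis also uses the Combes–Thomas argument [8], a sampling inequality of the kind in [25], and approximate control of low modes in the spirit of [14]. The two new steps are a contraction estimate for the covariance feedback in infinite volume, and a compression of particles and gains that stops the cost from growing geometrically in time.

Section 2 introduces the model, the filter and the sampling method. Section 3 states and proves the results. Section 4 gives an example, and Section 5 concludes.

## 2. Kalman filtering

### 2.1. General set-up

Let $A=I-\Delta$ on $\mathbb R^d$, let $\mathcal H^t$ be the Sobolev space with norm $\|A^{t/2}\cdot\|_{L^2}$, and put $\langle x\rangle=1+|x|$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The model is
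$$du=(-Au+f(u))\,dt+A^{-b}dW,\qquad u(0)=u_0,\tag{2.1}$$
where $W$ is a cylindrical Wiener process on $L^2(\mathbb R^d)$. At integer times, $Hu=(u(x_i))_{i\in I}$ is observed with independent $N(0,\nu^2)$ errors. Set
$$a=2b+1,\qquad s=a-d/2 .$$

**Assumption 1.** One has $b\ge0$, $s>0$ and $0<\nu\le1$. The function $f$ is $C^1$ with bounded derivative, and $u_0$ is deterministic and bounded. Distinct sensors $x_i$ are at least $h\in(0,1]$ apart.

Fix $0<r<\min(s,1)$. The stochastic convolution $Z(t)=\int_0^te^{-(t-t')A}A^{-b}dW(t')$ is locally $C^r$ in space. The equation
$$u(t)=e^{-tA}u(0)+\int_0^te^{-(t-t')A}f(u(t'))\,dt'+Z(t)\tag{2.2}$$
is solved pathwise for initial fields of polynomial growth. Write $u(1)=\Psi(u(0))$. Let $(\Psi_n,Z_n)$ be independent copies of $(\Psi,Z(1))$.

A *local observable* is a function
$$\varphi(u)=\Phi\Big(\int\psi(x,u(x))\,\mathfrak m(dx)\Big).$$
Here $\mathfrak m$ is a probability measure on the unit ball and $\Phi:\mathbb R^p\to\mathbb R$ is Lipschitz. The maps $\psi(x,\cdot):\mathbb R\to\mathbb R^p$ are uniformly Lipschitz, with $\psi(\cdot,0)$ bounded. Lipschitz functions of point values and of local averages are included.

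Cost counts arithmetic operations, comparisons, memory accesses, evaluations of elementary functions and of $f,u_0,\psi,\Phi$, and draws from fixed distributions. Listing the sensors of a unit cube with their data costs $O(h^{-d})$.

### 2.2. Nonlinear Kalman filtering

For a random field $v$ with covariance $\mathcal C$, put
$$S=H\mathcal CH^*+\nu^2I,\qquad K(v)=\mathcal CH^*S^{-1},$$
where $S$ acts on $\ell^2=\ell^2(I)$. The gain has a kernel $K(x,i)$. Given data $y_n$, the MFEnKF is defined by $\hat v_0=u_0$ and
$$v_n=\Psi_n(\hat v_{n-1}),\qquad \hat v_n=v_n+K(v_n)\,(y_n-\nu\eta_n-Hv_n),\tag{2.3}$$
with independent standard normal $\eta_{n,i}$. The target is $\hat\mu_n(\varphi)=\mathbb E\varphi(\hat v_n)$. Expectations are taken with the data fixed unless stated otherwise. Proposition 2.3 shows that (2.3) is well defined.

Restricting the identity $KS=\mathcal CH^*$ to a finite set $I'\subset I$ gives
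$$\|K(x,I')-\mathcal C(x,I')S(I',I')^{-1}\|_{\ell^2}\le\nu^{-2}\|S\|\,\|K(x,I\setminus I')\|_{\ell^2}.\tag{2.4}$$

### 2.3. Some details on local operators and Gaussian calculus

Let $\chi_k$, $k\in\mathbb Z^d$, be the translates of a smooth compactly supported function, with $\sum_k\chi_k^2=1$. They act by multiplication on $\mathcal H^t$, $L^\infty$, $\ell^2$, and on the space
$$\mathfrak H=L^2(\mathbb R_+\times\mathbb R^d)\oplus\ell^2(\mathbb N\times I)$$
underlying the noise of one particle. For elements $g$ of these spaces and operators $M$ between them, define vectors and matrices
$$|g|(k)=\|\chi_kg\|,\qquad |M|(k,l)=\|\chi_kM\chi_l\|.$$
A subscript $t$ means that the norm, or the target space, is that of $\mathcal H^t$. Entrywise,
$$|Mg|\le|M||g|,\qquad|MM'|\le|M||M'|,\qquad|M^*|=|M|^\top.$$
On the Hilbert spaces, $\|g\|^2\asymp\sum_k|g|(k)^2$. Schur's test therefore bounds $\|M\|$ by the row and column sums of $|M|$.

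Call $M$ *local* if $|M|(k,l)\le Ce^{-c|k-l|}$, and put $M_\theta=e^{\theta\cdot x}Me^{-\theta\cdot x}$. If $M_\theta$ is uniformly bounded for small real $\theta$, then $M$ is local: take $\theta$ parallel to $k-l$. Conversely, for a local operator between the Hilbert spaces, Schur's test shows that $M_\theta$ is bounded and analytic for small complex $\theta$.

Let $D$ denote the Malliavin derivative. The Gaussian covariance identity with Mehler's formula [24, Chapter 2] states that, for fields with values in $\mathbb D^{1,2}$,
$$\operatorname{Cov}(v,w)=\mathbb E\big[Dv\,(\widetilde{Dw})^*\big].\tag{2.5}$$
The tilde means that the noise $\omega$ is replaced by $t\omega+\sqrt{1-t^2}\,\omega'$, with $\omega'$ an independent copy and $t$ uniform on $[0,1]$.

For a potential $|V|\le\|f'\|_\infty$, let $\mathcal J(t,t')$, $0\le t'\le t\le1$, be the propagator of $\partial_t+A-V$. Put $\mathcal B(t)g=\int_0^t\mathcal J(t,t')A^{-b}g(t')\,dt'$. Differentiating the Picard iterates of (2.2) and passing to the limit gives
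$$Du(t)=\mathcal J(t,0)Du(0)+\mathcal B(t),\qquad V=f'(u).\tag{2.6}$$
Two solutions with the same noise satisfy $u(t)-u'(t)=\mathcal J(t,0)(u(0)-u'(0))$, with $V$ a difference quotient of $f$.

**Lemma 2.1 (Tangent dynamics).** *The operators $\mathcal J:L^\infty\to L^\infty$ and $\mathcal B:L^2_{t,x}\to L^\infty$ are local, uniformly in $V,t,t'$. If $a<2$, so are*
$$\mathcal J:\mathcal H^0\to\mathcal H^0,\quad\mathcal J:\mathcal H^a\to\mathcal H^a,\quad(t-t')^{a/2}\mathcal J:\mathcal H^0\to\mathcal H^a,\quad\mathcal B:L^2_{t,x}\to\mathcal H^a.$$

*Proof.* For real $|\theta|\le1/2$, conjugation leaves $V$ unchanged and replaces $A$ by a multiplier whose symbol has real part at least $\frac34(1+|\xi|^2)$. Hence $e^{-tA_\theta}$ is bounded on $L^\infty$, $\mathcal H^0$ and $\mathcal H^a$, and it maps $\mathcal H^0$ to $\mathcal H^a$ with norm at most $Ct^{-a/2}$. Cauchy–Schwarz in time, at each frequency, gives
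$$\Big\|\int_0^te^{-(t-t')A_\theta}A_\theta^{-b}g\,dt'\Big\|_{\mathcal H^a}\le C\|g\|_{L^2_{t,x}}.$$
Since $\mathcal H^a\subset L^\infty$, Gronwall's inequality gives the bounds into $L^\infty$ and $\mathcal H^0$. One more use of Duhamel's formula gives those into $\mathcal H^a$, because $t^{-a/2}$ is integrable. ∎

**Lemma 2.2 (Local inverses).** *Let $\mathcal Y$ be $\ell^2$ or $\mathcal H^a\oplus\ell^2$. Let $M:\mathcal Y^*\to\mathcal Y$ be symmetric and local, with $\langle Mp,p\rangle\ge c\|p\|^2$. Let $\mathcal O:\mathcal Y\to\ell^2$ be bounded, onto, and commute with multiplication by smooth functions. Then $\mathcal R=\mathcal O^*(\mathcal OM\mathcal O^*)^{-1}\mathcal O$ is local, with constants independent of $\mathcal O$.*

*Proof.* By Cauchy's estimate, $\operatorname{Re}\langle M_\theta p,\bar p\rangle\ge\frac c2\|p\|^2$ for small complex $\theta$. Thus $\mathcal OM_\theta\mathcal O^*$ is invertible. If $\mathcal OM_\theta\mathcal O^*p=\mathcal Og$, pairing with $\bar p$ gives $\|\mathcal O^*p\|\le2\|g\|/c$. So $\mathcal O^*(\mathcal OM_\theta\mathcal O^*)^{-1}\mathcal O$ is analytic in $\theta$, with norm at most $2/c$. It equals $\mathcal R_\theta$ for imaginary $\theta$. By analytic continuation of each block, it does so for all small $\theta$. ∎

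**Proposition 2.3.** *Let Assumption 1 hold, and let $|y_{j,i}|\le Y_*\langle x_i\rangle$ for $j\le n$. Then (2.3) is well defined up to time $n$, and*
$$\|v_n(x)\|_4+\|\hat v_n(x)\|_4\le C\langle x\rangle,\qquad|\mathcal C_n(x,x_i)|+|K(v_n)(x,i)|\le Ce^{-c|x-x_i|}.$$
*The constants may depend on $n$, but depend on the sensors only through $h$.*

*Proof.* Suppose $D\hat v_{j-1}:\mathfrak H\to L^\infty$ is local with deterministic constants, as holds for $j=1$. Then so is $Dv_j$, by (2.6) and Lemma 2.1. Identity (2.5) gives the decay of $\mathcal C_j$. Lemma 2.2 with $M=S$ and $\mathcal O=I$ gives that of $S^{-1}$, and hence of the gain. The series in (2.3) therefore converges, and $D\hat v_j$ is local. The moment bounds propagate through (2.2) by Gronwall's inequality and through (2.3) by the decay of the gain. ∎

### 2.4. Multilevel sampling without a fine mesh

Fields will be represented by procedures that estimate their point values. Fix $\sigma>2$. Let $X(z)$ be a field depending on the noise of one particle, and possibly on stored tables.

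Write $[X]\le\Lambda$ if $\sup_z\|X(z)\|_4\le\Lambda$ and there is a procedure which, given $z$ and $N\ge1$, uses at most $N$ operations and returns $X^N(z)$ with
$$\|X^N(z)-X(z)\|_4\le\Lambda N^{-1/\sigma}.$$
Different calls share the particle noise and the tables, and otherwise use fresh randomness. Returning zero is free. Write $[X]_r\le\Lambda$ if the same holds both for $X$ and for its spatial quotients $(X(x)-X(x'))/|x-x'|^r$.

Appendix A shows that $[Z]_r\le C$ on $[0,1]\times\mathbb R^d$. Noise values are generated when first requested and are then stored. Retrieving them multiplies the total cost by a logarithm, which is absorbed in $\delta$ below.

**Lemma 2.4 (Sampling rules).**

1. *If $F:\mathbb R^p\to\mathbb R$ is Lipschitz and costs $O(p)$ to evaluate, then $[F(X_1,\dots,X_p)]\le Cp^2(|F(0)|+\operatorname{Lip}(F)\max_i[X_i])$. The map $F$ may depend on $z$, with uniform bounds.*
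2. *Suppose $(\alpha,z')$ can be drawn from $z$ at cost $O(1)$, independently of the particle, with $\|\alpha\|_4\le\rho$. Then the average $Y(z)$ of $\alpha X(z')$ over this draw satisfies $[Y]\le C\rho[X]$.*
3. *If $X$ is deterministic, then $[XY]\le C[X][Y]$.*
4. *$[\mathbb E(XY)]\le C[X][Y]$.*

*Proof.* In each case, return zero when the budget does not cover the overhead. For rule 1, divide the budget among the arguments. For rule 3, multiply independent estimates.

For rule 2, choose $2/\sigma<q<1$ and $M_\ell=\lceil2^{q(L-\ell)}\rceil$. Let $E_M$ denote an average over $M$ independent draws and calls. With $X^{1/2}:=0$, use the MLMC estimator
$$\sum_{\ell=0}^LE_{M_\ell}\big[\alpha\,(X^{2^\ell}-X^{2^{\ell-1}})(z')\big].$$
Its cost is at most $C\sum_\ell M_\ell2^\ell\le C2^L$. Apply the Marcinkiewicz–Zygmund inequality conditionally on the particle and the tables. The error is then at most
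$$C\rho[X]\Big(2^{-L/\sigma}+\sum_\ell M_\ell^{-1/2}2^{-\ell/\sigma}\Big)\le C\rho[X]2^{-L/\sigma}.$$

For rule 4, apply the same construction to $X^NY^N$, with a fresh particle for each sample. This gives the bound in $L^2$. The median of three independent runs satisfies it in $L^4$, since the median of three errors obeys $e^4\le e_1^2e_2^2+e_1^2e_3^2+e_2^2e_3^2$. ∎

**Lemma 2.5 (Forecast).** *For $p\ge0$,*
$$[\langle x\rangle^{-p}\Psi(v)]\le C_p(1+[\langle x\rangle^{-p}v]),\qquad[\Psi(v)]_r\le C(1+[v]).$$

*Proof.* Write (2.2) for $X=e^{-\varrho t}\langle x\rangle^{-p}u$. The transformed nonlinearity has Lipschitz constant $\|f'\|_\infty$. Its integral is an average as in rule 2: draw $\tau$ exponential with rate $\varrho$ and $x'\sim N(x,2\tau I)$, evaluate at $(t-\tau,x')$, and use the weight
$$\alpha=\varrho^{-1}e^{-\tau}\mathbf 1_{\tau\le t}\langle x'\rangle^p\langle x\rangle^{-p}.$$
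The Picard iterates therefore satisfy
$$[X_{k+1}]\le C(1+[\langle x\rangle^{-p}v])+C\varrho^{-1}[X_k],$$
with $C$ independent of $\varrho\ge1$. For large $\varrho$ these bounds are uniform in $k$, and $X_k\to X$ geometrically in $\sup_{t,x}\|\cdot\|_4$. Taking $k$ of order $\log N$ proves the first claim.

For the second, sample $e^{-tA}g(x)-e^{-tA}g(x')$ from the equal mixture of the two Gaussian kernels. The weight has $L^4$ norm at most
$$C\min(1,|x-x'|t^{-1/2})\le C|x-x'|^rt^{-r/2}.$$
Apply rule 2 to (2.2), drawing the time lag with density proportional to $t^{-r/2}$. ∎

Repeated forecasts multiply these constants. To prevent this, a field is *compressed* on a bounded region. Take a grid of spacing $\lambda\le1$, let $g(x)$ be the grid point nearest to $x$, and store estimates $X_g$ of $X(g)$. Define
$$\mathcal TX(x)=X_{g(x)}+X(x)-X(g(x)).$$
Then $\mathcal TX-X$ is exactly the error of the table, and
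$$[\mathcal TX]\le C\big(\sup_g\|X_g\|_4+\lambda^r[X]_r\big).\tag{2.7}$$
The spacing needed depends on $[X]_r$ but not on the accuracy of the table.

## 3. Theoretical results

For a field $g$ and a sequence $e$, define the local size
$$\langle\!\langle g,e\rangle\!\rangle(k)=\|\chi_kg\|_{C^r}+h^{d/2}\|\chi_ke\|_{\ell^2}+h^{d/2}\|H^*\chi_ke\|_{\mathcal H^{r-a}}.$$
If $e$ has independent standard normal entries, the last two terms have second moments bounded uniformly in $h$, because $a-r>d/2$.

**Assumption 2.** One has $b<1/2$, so that $1\le a<2$ and $d\le3$. The derivative $f'$ is Lipschitz. The sensors are the points of $h\mathbb Z^d$. The data are independent of the particles and have the form $y_n=Hu_n^\dagger+\nu\eta_n^\dagger$. Their sizes $Y_n=\langle\!\langle u_n^\dagger,\eta_n^\dagger\rangle\!\rangle$ satisfy
$$\mathbb E_{\rm data}\exp\Big(\frac1{Y_*}\sum_{j=1}^JY_{n+j}(k_j)\Big)\le2^J\quad\text{for all }n\ge0,\ J\ge1,\ k_j\in\mathbb Z^d.\tag{3.1}$$

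Section 4 verifies (3.1) for data generated by the model with bounded $f$. Under (3.1), each $y_n$ almost surely grows at most linearly in space, so Proposition 2.3 applies.

**Theorem 3.1 (Accuracy vs. cost).** *Let Assumption 1 hold, let $\varphi$ be a local observable, and let $\delta>0$.*

*(a) Fix $n$ and data with $|y_{j,i}|\le Y_*\langle x_i\rangle$ for $j\le n$. For every $\varepsilon\in(0,1/2)$ there is an estimator with*
$$\|\hat\mu_n^{\varepsilon}(\varphi)-\hat\mu_n(\varphi)\|_2\le\varepsilon,\qquad\mathrm{Cost}\le C\varepsilon^{-2-\delta}.\tag{3.2}$$
*The constant may depend on $n$. It depends on the sensors only through $h$ and on the data only through $Y_*$.*

*(b) Let Assumption 2 also hold. There is $h_0>0$, depending only on $d,b,r,f,\|u_0\|_\infty,Y_*$, such that for $h\le h_0$ the bounds (3.2) hold for all $n$, with $C$ independent of $n$. Here the mean square also averages over the data. The estimator reads at most $C|\log\varepsilon|^C$ observations.*

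Part (b) rests on a stability theorem which allows errors in the gain. For $R\ge1$, put
$$\epsilon_R=e^{-\sqrt R},\qquad\rho_R(x,x')=\sum_{|k-l|\le R}\chi_k^2(x)\chi_l^2(x').$$
An *$R$-approximate filter* $(w_j,\hat w_j)$ starts at a time $n_0$ from a bounded deterministic field. It follows (2.3), with the same noise and data, but uses gains
$$\tilde K_j(x,i)=\rho_R(x,x_i)\big(K(w_j)(x,i)+\Delta_j(x,i)\big),\qquad|\Delta_j(x,i)|\le\epsilon_R/R.\tag{3.3}$$
The errors $\Delta_j$ may depend on the data but not on the particle noise. For $R=\infty$ this is the MFEnKF restarted at $n_0$, and terms containing $\epsilon_R$ are read as zero.

Below, $C$ and $c$ are independent of $h,\nu,n,R$ unless stated otherwise. The constant $C_h$ may depend on $h$, $\nu$ and the bound on the starting field.

**Theorem 3.2 (Exponential stability).** *Let Assumptions 1 and 2 hold, with $h\le h_0$. Let $R$ be large enough, depending on $h$ and $\nu$. For $n>n_0$, every $R$-approximate filter satisfies*
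$$\sup_{|x|\le1}\|\hat w_n(x)-\hat v_n(x)\|_2\le\Xi,\qquad(\mathbb E_{\rm data}\,\Xi^2)^{1/2}\le C_h\big(2^{-(n-n_0)}+R^C\epsilon_R\big).$$
*The variable $\Xi$ depends on the data but not on the errors $\Delta_j$. The term $2^{-(n-n_0)}$ is absent if $n_0=0$ and $\hat w_0=u_0$.*

Three lemmas are needed, all under Assumptions 1 and 2. Introduce
$$\kappa^a=\max(h^a,\nu h^{d/2})\le h^{d/2},\qquad\mathsf G(k,l)=e^{-\sqrt{|k-l|}}.$$
The length $\kappa$ is the scale resolved by the sensors. Since $\sqrt x+\sqrt y\ge\sqrt{x+y}+\frac12\sqrt{\min(x,y)}$, one has $\mathsf G^2\le C\mathsf G$.

In the lemmas, $v=\Psi(\hat v)$, where $\hat v$ depends only on earlier noise and
$$|D\hat v|_0\le\kappa^{a/2}\mathsf G\quad\text{almost surely}.\tag{3.4}$$
The operators $\mathcal C$, $S$ and $K$ belong to $v$.

**Lemma 3.3 (Forecast spread).** *$\langle\mathcal Cp,p\rangle\ge c\|p\|_{\mathcal H^{-a}}^2$.*

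*Proof.* By (2.5), (2.6) and (3.4), $\mathcal C:\mathcal H^{-a}\to\mathcal H^a$ is bounded. It therefore suffices to treat $p\in C_c^\infty$ of unit norm.

Put $\phi=A^{-a}p$ and $z(t)=te^{-(1-t)A}\phi$, so that $\|\phi\|_{\mathcal H^a}=\langle\phi,p\rangle=1$. By Plancherel's theorem, $g_0=A^b(z'+Az)$ has $L^2_{t,x}$ norm at most $C$. Let $P$ project onto frequencies $|\xi|\le J$. The control
$$g=g_0-A^bP(f'(u)z)$$
is adapted and has norm at most $C_J$. The remainder $\zeta(t)=\mathcal B(t)g-z(t)$ solves
$$\zeta'=-A\zeta+f'(u)\zeta+(I-P)(f'(u)z),\qquad\zeta(0)=0.$$
Since $\int_0^1\|e^{-tA}(I-P)\|_{\mathcal H^0\to\mathcal H^a}dt\le CJ^{a-2}$, Duhamel's formula and Gronwall's inequality give $\|\zeta(1)\|_{\mathcal H^a}\le CJ^{a-2}$. Fix $J$ so that this is at most $1/2$. Gaussian integration by parts yields
$$\operatorname{Cov}\Big(\langle v,p\rangle,\int_0^1\langle g,dW\rangle\Big)=\mathbb E\langle\phi+\zeta(1),p\rangle\ge\tfrac12.$$
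Cauchy–Schwarz and Itô's isometry finish the proof. ∎

On $\mathcal Y=\mathcal H^a\oplus\ell^2$, define
$$\mathcal O(g,e)=Hg+\nu e,\qquad\mathcal R=\mathcal O^*S^{-1}\mathcal O,\qquad\mathcal E(g,e)=g-K\mathcal O(g,e).$$
In particular, $\mathcal E(g,0)=(I-KH)g$.

**Lemma 3.4 (Kalman gain bounds).** *For small $h$,*
$$|Dv|_a+|\mathcal C|_a+|\mathcal R|+|\mathcal E|_a\le C\mathsf G,\qquad|\mathcal E|_0\le C\kappa^a\mathsf G.$$

*Proof.* The bound on $Dv$ follows from (2.6). The two terms of (2.6) act on orthogonal parts of $\mathfrak H$, so (2.5) gives $\mathcal C=\mathcal C^0+\mathcal C^1$. Here $\mathcal C^0=\mathbb E[\mathcal B\tilde{\mathcal B}^*]$ is symmetric and local, and $|\mathcal C^1|_a\le C\kappa^a\mathsf G$. By Lemma 3.3, $\mathcal C^0$ is coercive for small $h$.

Apply Lemma 2.2 to $M=\operatorname{diag}(\mathcal C^0,I)$. It gives a local operator $\mathcal R^0$, with constants independent of $h$ and $\nu$. The resolvent identity reads
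$$\mathcal R=\mathcal R^0-\mathcal R^0\operatorname{diag}(\mathcal C^1,0)\mathcal R.$$
Its Neumann series gives $|\mathcal R|\le C\mathsf G$.

If $\mathcal R(g,e)=(p_1,p_2)$, then
$$\mathcal E(g,e)=g-\mathcal Cp_1,\qquad H\mathcal E(g,e)=\nu(p_2-e).$$
Hence $|\mathcal E|_a\le C\mathsf G$ and $|H\mathcal E|\le C\nu\mathsf G$. The last claim follows by applying to each block the inequality
$$\|g\|_{\mathcal H^0}\le C\big(h^{d/2}\|Hg\|_{\ell^2}+h^a\|g\|_{\mathcal H^a}\big).$$
To prove this inequality, use Poisson summation. The quantity $h^{d/2}\|Hg\|_{\ell^2}$ is a constant times the $L^2$ norm of $\sum_m\hat g(\xi+2\pi m/h)$ over $[-\pi/h,\pi/h]^d$. The terms $m\ne0$ contribute at most $Ch^a\|g\|_{\mathcal H^a}$, by Cauchy–Schwarz and $2a>d$. The part of $\hat g$ outside the cube satisfies the same bound. ∎

Since $\nu Ke=-\mathcal E(0,e)$, it also follows that $|K(x,i)|\le C_he^{-\sqrt{|x-x_i|}}$.

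Innovations are too rough to be bounded in $\mathcal Y$ uniformly in $h$. The next lemma shows that the resulting loss is smaller than the factor $\kappa^a$ just gained.

**Lemma 3.5 (Rough innovations).** *For small $h$ and $z=Hg+\nu e$,*
$$|H^*S^{-1}z|_{-a}\le C\kappa^{r-a}\mathsf G\langle\!\langle g,e\rangle\!\rangle,\qquad|Kz|_0\le C\mathsf G\langle\!\langle g,e\rangle\!\rangle.$$

*Proof.* Write $z=\sum_l\chi_l(H\chi_lg+\nu\chi_le)$ and treat one term, normalized by $\langle\!\langle g,e\rangle\!\rangle(l)=1$.

Mollify $\chi_lg$ at scale $\kappa$ to obtain $g_1$. Interpolation between $\mathcal H^1$ and $\mathcal H^2$ gives $\|g_1\|_{\mathcal H^a}\le C\kappa^{r-a}$. The remainder $z_1=H(\chi_lg-g_1)$ has $\ell^2$ norm at most $Ch^{-d/2}\kappa^r$.

If $\kappa>h$, write $z_1=\mathcal O(0,z_1/\nu)$. If $\kappa=h$, interpolate $z_1$ by disjoint smooth bumps of width $h$; the interpolant has $\mathcal H^t$ norm at most $Ch^{d/2-t}\|z_1\|_{\ell^2}$ for $0\le t\le2$. In both cases
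$$H\chi_lg=\mathcal O(g',e'),\qquad\|(g',e')\|_{\mathcal Y}\le C\kappa^{r-a},\qquad\|g'\|_{\mathcal H^0}\le C.$$
Both bounds for this part now follow from Lemma 3.4 and the definitions of $\mathcal R$ and $\mathcal E$.

For the noise part, the second bound follows from $\nu Ke=-\mathcal E(0,e)$ and $\kappa^ah^{-d/2}\le1$. If $\kappa=h$, the first follows from the bound on $\mathcal R$, since $h^{-d/2}\le\kappa^{r-a}$. If $\kappa>h$, use
$$H^*S^{-1}\nu e=\nu^{-1}(I-KH)^*H^*e.$$
Interpolating in Lemma 3.4 gives $|I-KH|_{a-r}\le C\kappa^r\mathsf G$. Moreover $\nu^{-1}\|H^*\chi_le\|_{\mathcal H^{r-a}}\le\kappa^{-a}$. The claim follows by duality. ∎

*Proof of Theorem 3.2.* **Step 1: both filters satisfy (3.4).** For the exact filter, $D\hat v_j=\mathcal E(Dv_j,D\eta_j)$. By induction and Lemma 3.4,
$$|D\hat v_j|_0\le C\kappa^a\mathsf G\le\kappa^{a/2}\mathsf G,\qquad|D\hat v_j|_a\le C\mathsf G.$$
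For the approximate filter, the role of $\mathcal E$ is played by
$$\sum_{|k-l|\le R}\chi_k^2\,\mathcal E\,\chi_l^2-(\rho_R\Delta_j)\mathcal O,$$
where $\mathcal E$ belongs to $w_j$. The second term has block matrix at most $C_hR^{-1}\mathsf G$, by the choice of $\epsilon_R$. For large $R$ the same induction applies, and
$$|I-\tilde K_jH|_0\le C\kappa^a\mathsf G\quad\text{on }\mathcal H^a.\tag{3.5}$$

**Step 2: the innovation of the exact filter.** Put $\mathsf W(k,l)=\langle k-l\rangle^{-d-1}$, so that $\mathsf G\le C\mathsf W$ and $\mathsf W^2\le C\mathsf W$. With $Y_j=0$ for $j\le0$, define
$$\mathsf X_j=\sum_{i\ge0}2^{-i}\,\mathsf W(1+Y_{j-i}),\qquad\mathsf m_j=\big\||\hat v_j|_0\big\|_2.$$
Here and below, $\|\cdot\|_2$ is applied entrywise.

Comparing $v_j$ with $\Psi_j(0)$ and using Lemma 2.1 gives $\||v_j-Z_j|_a\|_2\le C\mathsf G(1+\mathsf m_{j-1})$. Also
$$\hat v_j=(I-KH)(v_j-Z_j)+Z_j+K\mathcal O(u_j^\dagger-Z_j,\eta_j^\dagger-\eta_j).$$
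Lemmas 3.4 and 3.5 yield $\mathsf m_j\le C\kappa^a\mathsf G\mathsf m_{j-1}+C\mathsf G(1+Y_j)$. Thus $\mathsf m_j\le C\mathsf X_j$ for small $h$.

The innovation is $z_j=\mathcal O(u_j^\dagger-v_j,\eta_j^\dagger-\eta_j)$. Since $\mathcal H^a\subset C^r$, Lemma 3.5 gives
$$\big\||H^*S^{-1}z_j|_{-a}\big\|_2\le C\kappa^{r-a}\mathsf X_j,\qquad\big\||z_j|\big\|_2\le C_h\mathsf X_j.\tag{3.6}$$
In particular, $|\hat\mu_n(\varphi)|\le C_h\mathsf X_n(0)$.

**Step 3: one cycle.** For a nonnegative matrix $\mathsf M$, let
$$\mathcal N(\mathsf M)(k)=\sum_l\langle k-l\rangle^{d+1}\big(\mathsf M(k,l)+\mathsf M(l,k)\big).$$
The weight is submultiplicative. Hence, for nonnegative vectors $\mathsf y$,
$$\mathcal N(\mathsf G\mathsf M\mathsf G)\le C\mathsf W\mathcal N(\mathsf M),\qquad(\mathsf M\mathsf y)(k)\le\mathcal N(\mathsf M)(k)\,(\mathsf W\mathsf y)(k).\tag{3.7}$$
Measure the distance between the filters by
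$$\mathsf e_j=\big\||\hat w_j-\hat v_j|_0\big\|_2+\mathcal N\big(\big\||D\hat w_j-D\hat v_j|_0\big\|_2\big).$$

Let $w(t)$ and $v(t)$, $0\le t\le1$, be the two forecasts in step $j$, and put $\xi=w_j-v_j$. With the potential $f'(w)$,
$$D\xi=\mathcal J(1,0)D(\hat w_{j-1}-\hat v_{j-1})+\int_0^1\mathcal J(1,t)\big(f'(w(t))-f'(v(t))\big)Dv(t)\,dt.$$
By Step 1, $|Dv(t)|_a\le C\mathsf G$ almost surely. Multiplication by $f'(w(t))-f'(v(t))$, as a map from $\mathcal H^a$ to $\mathcal H^0$, has block matrix at most $C\operatorname{diag}(|w(t)-v(t)|_0)\,\mathsf G$. Lemma 2.1 and (3.7) therefore give
$$\big\||\xi|_a\big\|_2+\mathcal N\big(\big\||D\xi|_a\big\|_2\big)\le C\mathsf W\mathsf e_{j-1}.$$
By (2.5), the difference of the forecast covariances is
$$\mathcal C_w-\mathcal C_v=\mathbb E\big[D\xi\,(\widetilde{Dw_j})^*+Dv_j\,(\widetilde{D\xi})^*\big].$$
It follows that $\mathcal N(|\mathcal C_w-\mathcal C_v|_a)\le C\mathsf W\mathsf e_{j-1}$.

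The Kalman gains satisfy $K_w-K_v=(I-K_wH)(\mathcal C_w-\mathcal C_v)H^*S_v^{-1}$. Consequently
$$\hat w_j-\hat v_j=(I-\tilde K_jH)\xi+(I-K_wH)(\mathcal C_w-\mathcal C_v)H^*S_v^{-1}z_j+(\tilde K_j-K_w)z_j.\tag{3.8}$$
The first term gains a factor $\kappa^a$ by (3.5). The second gains $\kappa^a$ by Lemma 3.4 and loses $\kappa^{r-a}$ by (3.6). For the third, (3.3) and the decay of $K_w$ give $\mathcal N(|\tilde K_j-K_w|)\le C_hR^C\epsilon_R$, with target $\mathcal H^0$ or $L^\infty$.

The derivative of (3.8) has the same form, with $D\xi$ and $Dz_j=-\mathcal O(Dv_j,D\eta_j)$ in place of $\xi$ and $z_j$. By Lemma 3.4, $|H^*S_v^{-1}Dz_j|_{-a}\le C\mathsf G$. Using (3.7) and $\mathsf W\mathsf X_j\le C\mathsf X_j$, one obtains
$$\mathsf e_j(k)\le\mathsf X_j(k)\big(C\kappa^r(\mathsf W\mathsf e_{j-1})(k)+C_hR^C\epsilon_R\big).\tag{3.9}$$
Estimating (3.8) in $L^\infty$ instead of $\mathcal H^0$ gives
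$$\sup_{|x|\le1}\|\hat w_n(x)-\hat v_n(x)\|_2\le C_h\mathsf X_n(0)\big((\mathsf W\mathsf e_{n-1})(0)+R^C\epsilon_R\big).\tag{3.10}$$

**Step 4: averaging over the data.** Up to a constant factor, $\mathsf X_j(k)$ is a convex combination of the variables $1+Y_{j-i}(k+l)$. The weights do not depend on $j$ or $k$. Jensen's inequality, the bound $(1+t)^4\le Ce^{t/Y_*}$ and (3.1) give, along every path $(k_i)$,
$$\mathbb E_{\rm data}\prod_{i=0}^{J-1}\mathsf X_{n-i}(k_i)^4\le C^J.\tag{3.11}$$
Insert (3.9) repeatedly into (3.10), ending with $\mathsf e_{n_0}\le C_h\mathsf X_{n_0}$. If the filters start together, then $\mathsf e_0=0$. Call the resulting sum over paths $\Xi$.

The rows of $\mathsf W$ are summable. By Minkowski's inequality and (3.11), the root-mean-square of $\Xi$ is at most
$$C_h(C\kappa^r)^{n-n_0-1}+C_hR^C\epsilon_R\sum_{J\ge0}(C\kappa^r)^J.$$
Choose $h_0$ so that $C\kappa^r\le1/2$. ∎

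*Proof of Theorem 3.1(a).* Constants here may depend on $n$, $h$ and $\nu$. Choose $2<\sigma_0<\dots<\sigma_n<2+\delta$. The claim is that $[\langle x\rangle^{-p_j}\hat v_j]<\infty$ with exponent $\sigma_j$, for some $p_j$. This is clear for $j=0$. If it holds for $j-1$, Lemma 2.5 gives the same for $v_j$ with exponent $\sigma_{j-1}$.

Given $x$ and $N$, let $I'$ be the set of sensors within distance $R=2+\log^2N$ of $x$. By (2.4) and Proposition 2.3, $\hat v_j(x)$ differs from
$$v_j(x)+\mathcal C_j(x,I')\,S(I',I')^{-1}(y_j-\nu\eta_j-Hv_j)|_{I'}$$
by at most $C\langle x\rangle e^{-cR}$ in $L^4$.

Estimate each value of $v_j$ in this formula with budget $N$. Estimate each covariance independently by rule 4, also with budget $N$. Invert the estimated matrix, and replace the inverse by zero if it does not exist or has Frobenius norm above $2\nu^{-2}(\#I')^{1/2}$. This replacement occurs only if the matrix error is at least $\nu^2/2$. Thus the error of the inverse is always at most $CR^C$ times the error of the matrix.

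The total error is at most $C\langle x\rangle^CR^CN^{-1/\sigma_{j-1}}$, at cost $CR^CN$. Passing to the exponent $\sigma_j$ absorbs the powers of $R$ and proves the claim. Rules 1, 2 and 4 then give $[\mathbb E\varphi(\hat v_n)]\le C$, which is (3.2). ∎

*Proof of Theorem 3.1(b).* Fix $2<\sigma<2+\delta$. Let $R$ be a large integer and $n_0=\max(0,n-R)$. Constants $C_h$ are absorbed into powers of $R$. By (3.1), outside an event of probability $e^{-cR}$,
$$|y_{j,i}|\le R\langle x_i\rangle\quad\text{for }n_0<j\le n\text{ and all }i.$$
Assume this for now. Let $B_j$ be the ball of radius $(n-j+1)R^2$ about the origin. Let $B_j^+$ be its enlargement by $R^2/2$, and let $I_j$ be the set of sensors in $B_j^+$.

An $R$-approximate filter starting from $u_0$ will be constructed such that
$$[\tilde K_j]\le R^{C_0}\quad\text{on }B_j,\tag{3.12}$$
with $C_0$ independent of $j$. Outside $B_j$, set $\Delta_j=0$; these values are never computed. Suppose the gains before step $j$ have been constructed, and let $\mathcal A_i$ denote the update with gain $\tilde K_i$.

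**Step 1: truncated particles.** By (3.5) and Lemma 2.1, differences between particles with the same gains and noise contract pathwise. Over $i$ cycles, their local $\mathcal H^0$ norms are multiplied by a matrix bounded by $2^{-i}\mathsf G$. A further forecast turns this into a local bound in $\mathcal H^a\subset C^r$.

Comparing each step with $\mathcal A_i(\Psi_i(0))$ gives $\|w_i(x)\|_4+\|\hat w_{i-1}(x)\|_4\le C_hR\langle x\rangle$ for $n_0<i\le j$. Define truncated particles, also starting from $u_0$, by
$$w_i^\circ=\Psi_i(\hat w_{i-1}^\circ),\qquad\hat w_i^\circ=\mathbf 1_{B_i}\mathcal A_i(w_i^\circ).$$
The same comparison gives $\sup_x\|w_i^\circ(x)\|_4\le R^5$. The difference from $w_j$ is driven by the terms $\mathbf 1_{B_i^c}\hat w_i$, $i<j$. These are supported at distance at least $R^2/2$ from $B_j^+$. Hence
$$\|w_j^\circ(x)-w_j(x)\|_4\le e^{-cR},\qquad x\in B_j^+.\tag{3.13}$$

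**Step 2: simulating a particle.** Given an accuracy $\epsilon\le1$, run the recursion
$$w_i^\bullet=\Psi_i(\hat w_{i-1}^\bullet),\qquad\hat w_i^\bullet=\mathbf 1_{B_i}\mathcal A_i(\mathcal Tw_i^\bullet),$$
with tables on $B_i^+$ whose entries have $L^4$ error at most $\epsilon$. Each compression adds a pointwise error of at most $C_h\epsilon$ to the update. By the contraction, the local $C^r$ norms of $w_i^\bullet-w_i^\circ$ are at most $C_h\epsilon$ in $L^4$.

Suppose $[\hat w_{i-1}^\bullet]\le R^{C_1}$. Lemma 2.5 gives $[w_i^\bullet]_r\le CR^{C_1}$. With $\lambda^r=R^{-C_1}$, (2.7) gives $[\mathcal Tw_i^\bullet]\le R^6$, whatever $C_1$ is. Rules 1 and 3 and (3.12) then give $[\hat w_i^\bullet]\le R^{C_1}$, provided $C_1$ was chosen large in terms of $C_0$ and $d$. This closes the induction over $i$.

The tables have at most $R^C$ entries in all, and each costs at most $R^C\epsilon^{-\sigma}$. Building them afresh within each call proves
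$$[w_j^\circ]_r\le R^C.$$

**Step 3: the next gain.** Let $\mathcal C^\circ$ be the covariance of $w_j^\circ$. Lemma 2.4 gives $[\mathcal C^\circ(\cdot,x_i)]_r\le R^{C_2}$. For each $i\in I_j$, compress this function on $B_j$ with $\lambda^r=R^{-C_2}$. Also estimate the matrix $\mathcal C^\circ(I_j,I_j)+\nu^2I$ and store its inverse $\Sigma$, or zero if it is singular.

Compute each table entry and matrix entry as the median of $R$ independent estimates with root-mean-square error $\frac12\epsilon_RR^{-C_3}$. By Chebyshev's and Hoeffding's inequalities, all entries have error at most $\epsilon_RR^{-C_3}$, except with probability $e^{-cR}$. For $x\in B_j$ and $i\in I_j$, set
$$\tilde K_j(x,i)=\rho_R(x,x_i)\sum_{i'\in I_j}\mathcal T\mathcal C^\circ(x,x_{i'})\,\Sigma_{i'i}.$$
For other $i$ the factor $\rho_R(x,x_i)$ vanishes, and the gain is zero.

On the event of success, (2.4), (3.13) and the decay of $K(w_j)$ give (3.3), once $C_3$ is large enough. Moreover, (2.7) gives $[\mathcal T\mathcal C^\circ]\le C$, and $\|\Sigma\|\le2\nu^{-2}$. Since $\#I_j\le C_hR^{3d}$, rule 1 gives (3.12) with $C_0$ depending only on $d$. This closes the induction over $j$.

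**Step 4: the estimator.** Lemma 2.4 gives $[\mathbb E\varphi(\hat w_n^\circ)]\le R^C$. Estimate this number to accuracy $\epsilon_R$ by a median as above, and clip the result to $[-R^2,R^2]$. The budgets are fixed in advance, so the total cost is at most $R^C\epsilon_R^{-\sigma}$ on every event.

On the event of success, (3.13) and Theorem 3.2 bound the error by $C(\Xi+\epsilon_R)$. The complementary event has probability at most $e^{-cR}$. There the output is bounded by $R^2$, and $\hat\mu_n(\varphi)$ has a bounded fourth moment by (3.11). Also, either $n_0=0$ or $2^{-(n-n_0)}=2^{-R}\le\epsilon_R$.

The root-mean-square error is therefore at most $R^C\epsilon_R$, uniformly in $n$. Take the least large $R$ for which this is at most $\varepsilon$. Then $R=O(\log^2\varepsilon)$ and (3.2) follows. Only observations in $B_j^+$, $n_0<j\le n$, are read. ∎

The section ends with a lower bound, obtained by Bakhvalov's argument [2].

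**Theorem 3.6 (The exponent 2).** *Let Assumption 1 hold with $f=0$, $u_0=0$ and $y=0$. Let $\varphi(u)=\Phi(u(z_1),\dots,u(z_p))$ for distinct points $z_i$ of the unit ball. Suppose a randomized algorithm accesses $\Phi$ through at most $N$ evaluations, and computes $\hat\mu_1(\varphi)$ with root-mean-square error at most $\varepsilon$ for every 1-Lipschitz $\Phi$ with $\Phi(0)=0$. Then $N\ge c\,\varepsilon^{-2p/(p+2)}$ for small $\varepsilon$, with $c>0$ independent of $\varepsilon$.*

*Proof.* With $Q=\operatorname{Cov}Z(1)$, the field $\hat v_1$ is Gaussian with covariance
$$Q^{1/2}(I+\nu^{-2}Q^{1/2}H^*HQ^{1/2})^{-1}Q^{1/2}\ge C_h^{-1}Q.$$
Its values at the points $z_i$ therefore have a density bounded below on $[0,1]^p$.

Divide this cube into $J^p\ge2N$ equal cubes $U_i$, with $J$ minimal. Take $\Phi=\sum_i\pm\operatorname{dist}(\cdot,U_i^c)$ with independent fair signs. Each bump has expectation at least $cJ^{-p-1}$ in absolute value, and at least $J^p/2$ signs remain unseen by the algorithm. The mean-square error, averaged over the signs, is thus at least $cJ^{-p-2}$. ∎

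## 4. A concrete example

Let $f$ be bounded, with bounded Lipschitz derivative. An example is $f(u)=\lambda\sin u$ with any $\lambda$; for $\lambda>1$ the zero state is linearly unstable. Let the data come from an independent solution $u^\dagger$ of (2.1), with standard normal $\eta_n^\dagger$.

To verify (3.1), write
$$u_n^\dagger=q_n+\sum_{j=0}^{n-1}e^{-jA}Z^\dagger_{n-j}.$$
The field $q_n$ contains the initial condition and the reaction term. Its $C^r$ norm is bounded uniformly in $n\ge1$. The operator $e^{-jA}$ is $e^{-j}$ times an average of translations.

Consequently $Y_n(k)$ is at most a constant times an average of variables $1+\zeta_{n-j}(k+z)$, with weights on $(j,z)$ that do not depend on $n$ or $k$. Here $\zeta_m(z)$ is the sum of the local sizes of $(Z_m^\dagger,\eta_m^\dagger)$ over the cells near $z$, and $\zeta_m=0$ for $m\le0$.

These variables are independent for different $m$. They are seminorms of Gaussian vectors with second moments bounded uniformly in $h$, so Gaussian concentration gives uniform exponential moments. Jensen's inequality now yields (3.1), with $Y_*$ independent of $h$ and $\nu$.

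Theorems 3.1(b) and 3.2 therefore apply on every sufficiently fine lattice, in each of the following cases. The fourth column is the cost exponent of [6] on a bounded domain, even granting exact time integration.

| $d$ | $b$ | $s$ | MLEnKF, finite horizon | Theorem 3.1(b), all times |
|---|---|---|---|---|
| 1 | 0 | 1/2 | 2 | $2+\delta$ |
| 2 | 1/4 | 1/2 | 4 | $2+\delta$ |
| 3 | 3/8 | 1/4 | 12 | $2+\delta$ |

## 5. Conclusion

For the models considered, local statistics of the MFEnKF can be computed at nearly Monte Carlo cost on a finite horizon, whatever the dimension and the total number of sensors. Under Assumption 2, sufficiently dense observations make the nonlinear filter exponentially stable, and the cost no longer depends on the horizon. In that regime, this proves the kind of time-uniform bound anticipated in [6], for a different estimator.

The method uses the structure of (2.2) and does not apply to a black-box solver or to arbitrary Lipschitz functionals of the whole field. It does not remove the bias of the MFEnKF relative to the Bayesian filter. The constants are large, and no claim is made about efficiency at moderate accuracy. Time-uniform bounds for sparse networks or smoother noise are not addressed.

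## Appendix A. Pointwise sampling of the stochastic convolution

**Lemma A.1.** *$[Z]_r\le C$ on $[0,1]\times\mathbb R^d$.*

*Proof.* The construction uses a dyadic frame as in [12]. Take explicit smooth even functions $\hat\psi_j$ with $\sum_{j\ge0}\hat\psi_j^2=1$. Let $\hat\psi_0$ be supported in $|\xi|\le2$, and let the others be dilates of one function, supported in $2^{j-1}\le|\xi|\le2^{j+1}$. By the sampling theorem, the functions
$$e_{j,g}=2^{-jd/2}\psi_j(\cdot-2^{-j}g),\qquad g\in\mathbb Z^d,$$
form a Parseval frame. One may therefore take $W=\sum e_{j,g}\beta_{j,g}$, with independent Brownian motions $\beta_{j,g}$.

For $\lambda>0$,
$$\int_0^te^{-\lambda(t-t')}d\beta(t')=\int_0^\infty\lambda e^{-\lambda\tau}\big(\beta(t)-\beta((t-\tau)^+)\big)\,d\tau.$$
Apply this at each frequency and rescale. The result is
$$Z(t,x)=\sum_{j,g}2^{-js}\int_0^\infty\!\!\int_{|\xi|\le2}m_j(\tau,\xi)\cos(\xi\cdot w)\,G_{j,g}(t,\tau)\,d\xi\,d\tau,$$
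where $w=2^jx-g$, $\lambda_j=4^{-j}+|\xi|^2$, and
$$m_j=(2\pi)^{-d}\hat\psi_j(2^j\xi)\lambda_j^{1-b}e^{-\tau\lambda_j},\qquad G_{j,g}=2^j\big(\beta_{j,g}(t)-\beta_{j,g}((t-4^{-j}\tau)^+)\big).$$

Integration by parts in $\xi$ replaces $m_j\cos(\xi\cdot w)$ by
$$\big((1-\Delta_\xi)^dm_j\big)\,\cos(\xi\cdot w)\,(1+|w|^2)^{-d}.$$
Since $\lambda_j\ge1/4$ on the support, $|(1-\Delta_\xi)^dm_j|\le Ce^{-\tau/8}$ uniformly in $j$.

Draw $j$ with probability proportional to $2^{-j(s-r)}$, $\tau$ exponential with rate $1/8$, and $\xi$ uniformly from the ball. Draw $g-\lfloor2^jx\rfloor$ with probability proportional to $(1+|\cdot|^2)^{-d}$. The integrand divided by the sampling density is an unbiased estimate of $Z(t,x)$ given the Brownian motions. It is bounded by $C2^{-jr}|G_{j,g}|$, and it has a bounded fourth moment because $G_{j,g}$ has variance at most $\tau$.

For $Z(t,x)-Z(t,x')$, draw $g$ from the equal mixture of the two laws. The difference of the integrands gains the factor $C\min(1,2^j|x-x'|)\le C2^{jr}|x-x'|^r$. The Hölder quotient thus also has an unbiased estimate with bounded fourth moment.

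Averaging $N$ such estimates gives an $L^4$ error of order $N^{-1/2}$. Each estimate needs two Brownian values, which are drawn exactly from their conditional law given the values already stored. ∎
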